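# Finding small BDDs for decision trees is hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary decision diagram (BDD), or branching program, is a decision tree in which subtrees may be shared. We put no restriction on the order or the repetition of its tests.

We prove that, given a decision tree of size $N$, it is NP-hard to approximate the minimal size of an equivalent BDD within a factor $N^{1/2-\varepsilon}$, for every fixed $\varepsilon>0$. Assuming the Satisfiability Hypothesis, a deterministic many-one reduction reaching an exponent above $1/2$ would give a language in P with a BDD lower bound polynomially larger than Nechiporuk's. We also prove that the exact problem is $\Sigma_2^p$-complete.

The standard hardness argument for BDD minimization relies on the difficulty of testing the input for satisfiability. Our results hold although satisfiability and equivalence of the inputs are decidable in polynomial time.

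## 1 Introduction

A decision tree over binary attributes often contains the same subtree several times. For instance, the tree $p(q(1,T),T)$, in the notation of Section 2, contains $T$ twice. Storing one copy turns the tree into a directed acyclic graph, called a *BDD*. Throughout this paper BDDs are unrestricted: a path may test attributes in any order, and more than once.

Zantema and Bodlaender [16] proved that it is NP-complete to decide whether a decision tree has an equivalent tree of at most a given size. Sieling [10] showed that approximation within any constant factor is NP-hard as well; see also [6]. The concluding remarks of [16] point out that minimization is also hard for BDDs, since deciding whether a BDD represents the constant 0 is already hard. That argument needs an input that is difficult to analyse. For decision trees, satisfiability and equivalence are decidable in polynomial time [15]. So the following question lies between the theorem and the remark of [16]:

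> Given a decision tree $T$ and a number $k$, is there a BDD of size at most $k$ that is equivalent to $T$?

We prove three results about it, where $N$ denotes the size of $T$.

- For every fixed $\varepsilon>0$, approximating the minimal BDD size within a factor $N^{1/2-\varepsilon}$ is NP-hard. This holds even if $T$ is nearly minimal among trees (Theorem 4).
- The exponent $1/2$ is the limit of the lower bounds that we know for BDDs. Assume the Satisfiability Hypothesis [11]. Then a deterministic many-one reduction with a larger exponent yields a language in P that needs BDDs of size $n^{2+\eta}$, for some $\eta>0$ and infinitely many input lengths $n$ (Theorem 5). To our knowledge the best bound for such a language is still Nechiporuk's $\Omega(n^2/\log^2 n)$ from 1966 [8].
- The exact question is $\Sigma_2^p$-complete (Theorem 11). So allowing sharing in the output alone moves the problem of [16] up one level of the polynomial hierarchy.

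Minimization is known to be NP-hard for ordered BDDs [2] and for read-once BDDs [9]. Those proofs use the restrictions on the output. For unrestricted BDDs, Glinskih and Riazanov [4] proved NP-hardness when the input is a BDD describing a *partial* function. Allender, Koucký, Ronneburger and Roy [1] ruled out approximation within $N^{1-\varepsilon}$ from truth tables of length $N$, provided that factoring Blum integers is hard. Their factor is larger than ours and carries over to trees, but it rests on a cryptographic assumption. We know of no published result giving a polynomial factor for tree inputs under $\mathrm{P}\neq\mathrm{NP}$.

For minimizing a given propositional formula, $\Sigma_2^p$-completeness was proved by Buchfuhrer and Umans [3] under Turing reductions, and by Jaakkola [5] under many-one reductions. There the input can evaluate an arbitrary formula, which a small decision tree cannot do.

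Both of our reductions rest on one idea. Each branch of the tree checks one simple condition. A BDD can inspect all these conditions and assign a common supply of nodes to those that hold. Its minimal size then reflects how many conditions can hold *simultaneously*, which is hard to determine.

The tools used with this idea come from earlier work. The first reduction uses Nechiporuk's counting method [8] and a variant of the indirect storage access function, see [14]. The second uses weighted attributes as in [3], and attributes that label only one node as in [4].

Section 2 fixes the notation. Section 3 deals with approximation and Section 4 with the exact question. Section 5 contains some final remarks.

## 2 Basic definitions

We consider a finite set of binary *attributes*. An *instance* assigns 0 or 1 to each of them. As in [16], a *decision tree* is 0, or 1, or $p(T,U)$, where $p$ is an attribute, $T$ is the subtree followed if $p=1$, and $U$ is the subtree followed if $p=0$. A tree is *ordered* if the attributes strictly increase along every path, with respect to one fixed total order.

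A *BDD* is a finite directed acyclic graph with a designated root. Every leaf is labelled 0 or 1. Every internal node is labelled by an attribute and has a 0-edge and a 1-edge. From any node, an instance determines a path to a leaf, whose label is the *value computed from* that node. The BDD represents the function computed from its root. Two trees or BDDs are *equivalent* if they represent the same function.

The *size* of a tree or BDD is its number of internal nodes. We write $\mathsf{minsize}(f)$ for the minimal size of a tree representing $f$, and $\mathsf{bddsize}(f)$ for the minimal size of a BDD representing $f$. We apply the same notation to a tree representing $f$.

To *fix* an attribute in a BDD, we remove its nodes and redirect their incoming edges, and the root if necessary, according to the chosen value. All other nodes are kept, even if they become unreachable.

A *formula* is built from literals and constants by $\wedge$ and $\vee$. Its size is its number of occurrences of literals. By De Morgan's laws, negating a formula does not change its size. A formula of size $s$ has an equivalent BDD of size at most $s$. Indeed, for $F\wedge F'$ we replace the 1-leaves of a BDD for $F$ by the root of a single BDD for $F'$, and $F\vee F'$ is handled dually.

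Logarithms are to base 2, and $\oplus$ denotes addition modulo 2.

## 3 The main result

Fix an integer $t\ge1$; constants in $O$-notation may depend on $t$. Let $G$ be a graph with vertex set $V=\{0,1\}^\ell$, where $\ell\ge1$. Write $n=2^\ell$ and $M=n^t$, and let $\alpha$ be the largest size of an independent set in $G$. An *address* is one of the $M$ elements $a=(a_1,\ldots,a_t)$ of $V^t$. We use the following attributes:

- a *selector* $c$, consisting of $t\ell$ attributes and holding an address;
- for every address $i$, a *pointer* $p_i$, consisting of $t\ell$ attributes and holding an address;
- for every address $a$, one attribute $d_a$;
- for every $h\in\{1,\ldots,t\}$ and $v\in V$, one attribute $y_{h,v}$.

Call a vertex $v$ *$h$-active* if $y_{h,v}=1$ and $y_{h,v'}=0$ for all neighbours $v'$ of $v$. The $h$-active vertices always form an independent set. Every independent set arises in this way, by setting $y_{h,v}=1$ exactly for its elements. Define $f_G$ by

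> $f_G=1$ if and only if the address $a=p_c$ satisfies $d_a=1$ and $a_h$ is $h$-active for all $h=1,\ldots,t$.

The next three lemmas estimate the size of trees and BDDs for $f_G$.

**Lemma 1** *An ordered decision tree $T_G$ for $f_G$ can be constructed in polynomial time, and*
$$M^2\le \mathsf{minsize}(f_G)\le\mathsf{size}(T_G)\le (tn+2)M^2 .$$

**Proof:** The tree reads $c$ and then $p_c$, using $M^2-1$ nodes. In each of the $M^2$ resulting branches it remains to evaluate a conjunction of at most $tn+1$ literals on distinct attributes. These are tested in a fixed order.

For the lower bound, take addresses $i$ and $a$, and consider the following instance. Let $c=i$ and $p_i=a$, and let all other pointers differ from $a$. Among the $d$- and $y$-attributes, let exactly $d_a,y_{1,a_1},\ldots,y_{t,a_t}$ be 1. Then $f_G=1$, and flipping any attribute of $c$ or $p_i$ makes the value 0. So every tree for $f_G$ tests all of $c$ and $p_i$ on this instance. Hence these $M^2$ instances reach distinct leaves labelled 1. There is also a leaf labelled 0, so the tree has at least $M^2$ internal nodes. □

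**Lemma 2** $\ \mathsf{bddsize}(f_G)\ge \dfrac{M\alpha^t}{6\log M}$.

**Proof:** Take a BDD for $f_G$, and let $k_i$ be its number of nodes labelled by attributes of $p_i$. It suffices to prove $k_i\ge\alpha^t/(6\log M)$ for every address $i$.

Let $W$ be an independent set of size $\alpha$. Fix $c=i$, and fix the pointers other than $p_i$ arbitrarily. Fix the $y$-attributes so that $W$ is the set of $h$-active vertices for every $h$. By fixing the $d$-attributes we can now obtain the characteristic function of any subset of $W^t$. This gives $2^{\alpha^t}$ functions of $p_i$. Some of them are not constant, so $k_i\ge1$.

Each of these functions is represented by a BDD on the same $k_i$ labelled internal nodes. Such a BDD is specified by its root and the targets of its $2k_i$ edges. Each of these is an internal node, 0 or 1. Hence
$$(k_i+2)^{2k_i+1}\ge 2^{\alpha^t}.$$
If $k_i\le M$, this gives $\alpha^t\le 3k_i\log(M+2)\le 6k_i\log M$. If $k_i>M$, the required bound follows from $\alpha^t\le M$. □

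**Lemma 3** *The function $f_G$ has a formula, and hence a BDD, of size $O(M\alpha^t n^7)$.*

**Proof:** Order $V$ lexicographically. For $1\le r\le\alpha$, let $R_{h,r,v}$ state that $v$ is $h$-active and exactly $r-1$ smaller vertices are $h$-active.

Valiant [13] proved that the majority of $n$ inputs has formulas of size $O(n^{5.3})$. By fixing inputs of a majority on $O(n)$ inputs, the same bound holds for every statement that at least a given number of at most $n$ inputs are 1. An exact count is the conjunction of one such statement and the negation of another. Being $h$-active is a conjunction of at most $n$ literals. So $R_{h,r,v}$ has a formula of size $O(n^7)$.

Let $Q_{h,v}$ state that component $h$ of $p_c$ equals $v$. It is the disjunction, over all addresses $i$, of the statement that $c=i$ and component $h$ of $p_i$ equals $v$. This formula has size $M(t+1)\ell$.

For $r=(r_1,\ldots,r_t)\in\{1,\ldots,\alpha\}^t$ define
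$$A_r=\bigwedge_{h=1}^t\ \bigvee_{v\in V}\bigl(R_{h,r_h,v}\wedge Q_{h,v}\bigr),\qquad
D_r=\bigvee_{a\in V^t}\Bigl(d_a\wedge\bigwedge_{h=1}^t R_{h,r_h,a_h}\Bigr).$$
Since $M\ge n\ge\ell$, both have size $O(Mn^7)$.

Consider an instance and write $a=p_c$. The formula $A_r$ holds exactly if, for every $h$, the vertex $a_h$ is the $r_h$-th $h$-active vertex. In that case $D_r$ has the value $d_a$. For each $h$ there are at most $\alpha$ vertices that are $h$-active. So some $A_r$ holds if and only if $a_h$ is $h$-active for every $h$. We conclude that
$$f_G=\bigvee_{r}\,(A_r\wedge D_r),$$
and this disjunction has $\alpha^t$ terms. □

Thus the minimal tree size is close to $M^2$ for every graph, while the minimal BDD size is close to $M\alpha^t$.

We use Zuckerman's theorem [17] in its gap form, applied to complement graphs. For every $\delta>0$ there is a deterministic polynomial time reduction from satisfiability to graphs with the following property. Satisfiable formulas yield $\alpha\ge n^{1-\delta}$ and unsatisfiable formulas yield $\alpha\le n^\delta$, where $n$ is the number of vertices.

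**Theorem 4** *For every $\varepsilon>0$ there is a deterministic polynomial time algorithm that maps a CNF formula $\varphi$ to an ordered decision tree $T$, of some size $N\ge2$, such that $\mathsf{minsize}(T)\ge N^{1-\varepsilon}$ and*

- *if $\varphi$ is satisfiable, then $\mathsf{bddsize}(T)\ge N^{1-\varepsilon}$;*
- *if $\varphi$ is unsatisfiable, then $T$ has an equivalent formula, and hence an equivalent BDD, of size at most $N^{1/2+\varepsilon}$.*

*Consequently, for every fixed $\varepsilon>0$, it is NP-hard to approximate the minimal size of a BDD equivalent to a given tree of size $N$ within a factor $N^{1/2-\varepsilon}$. The same holds for the minimal size of an equivalent formula.*

**Proof:** Choose an integer $t\ge\max(3,5/\varepsilon)$ and apply Zuckerman's reduction with $\delta=1/t$. We may assume that the graph is larger than any given constant. Smaller graphs can be solved directly and replaced by a large edgeless or complete graph.

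Add vertices adjacent to all other vertices until the number $n$ of vertices is a power of two. This preserves $\alpha$ and at most doubles the number of vertices. Call the result $G$, and let $T=T_G$. For large $n$, Lemma 1 gives
$$n^{2t}\le\mathsf{minsize}(T)\le N\le n^{2t+2}.$$
In particular $N^{1-\varepsilon}\le N^{1-2/(t+1)}\le n^{2t-2}\le\mathsf{minsize}(T)$.

If $\varphi$ is satisfiable, then $\alpha^t\ge(n/2)^{t-1}$. For large $n$, Lemma 2 gives
$$\mathsf{bddsize}(T)\ \ge\ \frac{n^t(n/2)^{t-1}}{6t\log n}\ \ge\ n^{2t-2}\ \ge\ N^{1-\varepsilon}.$$
If $\varphi$ is unsatisfiable, then $\alpha^t\le n$, and Lemma 3 gives a formula of size $O(n^{t+8})$. For large $n$ this is at most
$$n^{t+9}\le N^{1/2+9/(2t)}\le N^{1/2+\varepsilon}.$$

For the consequence, apply this construction with $\varepsilon/3$. The two cases then differ by a factor at least $N^{1/2-2\varepsilon/3}$. Both bounds apply to formulas as well as to BDDs, since a formula converts to a BDD that is no larger. □

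We now show what it would take to improve the exponent. A *reduction with exponent $\gamma$* is a deterministic polynomial time algorithm mapping every CNF formula to a decision tree $T$, of some size $N$, and an integer $k\ge1$. The output is called *small* if $\mathsf{bddsize}(T)\le k$, and *large* if $\mathsf{bddsize}(T)>kN^\gamma$. We require that all satisfiable formulas give large outputs and all unsatisfiable ones give small outputs, or the other way round. Theorem 4 provides such a reduction for every $\gamma$ with $0<\gamma<1/2$.

The *Satisfiability Hypothesis* of Stearns and Hunt [11] states that there is no $\eta>0$ for which satisfiability of CNF formulas of length $s$ is decidable in time $O(2^{s^{1-\eta}})$. See [7] for its present status.

**Theorem 5** *Assume the Satisfiability Hypothesis. If there is a reduction with exponent $\gamma>1/2$, then there are $\eta>0$ and a language in P that needs BDDs of size at least $n^{2+\eta}$ for infinitely many input lengths $n$.*

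**Proof:** We may assume $\gamma<1$. Put $\lambda=1/(1-\gamma)>2$, and choose $\theta<1$ with $\theta\lambda>2$. A large output satisfies $N\ge\mathsf{bddsize}(T)>kN^\gamma$. Hence $N>k^\lambda$, and
$$\mathsf{bddsize}(T)>k^{1+\gamma\lambda}=k^\lambda .$$

Call an attribute *relevant* if the function of $T$ depends on it. This can be decided in polynomial time, by fixing the attribute in both ways and testing the two trees for equivalence [15]. The attributes occurring in a minimal BDD are exactly the relevant ones.

Consider the following procedure, for a formula $\varphi$ of bit length $s$ with output $(T,k)$.

1. If $T$ has more than $k$ relevant attributes, answer "large".
2. Otherwise, if $k\le s^\theta$, find the correct answer by exhaustive search. That is, compare $T$ with every BDD of size at most $k$ on the relevant attributes, on all assignments to these attributes.
3. Otherwise answer "small".

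This takes time $2^{O(s^\theta\log s)}$, and only the third step can err. By the hypothesis, it errs on infinitely many formulas. Each of these has a large output with $k>s^\theta$ and at most $k$ relevant attributes.

Consider the language of pairs $(\varphi,x)$ in which $x$ lists values for the relevant attributes of the tree produced from $\varphi$, and the tree yields 1 on these values. It belongs to P. Encode a pair as a self-delimiting description of $\varphi$ of length $2s+2$, followed by $x$.

For each of the infinitely many formulas above, the corresponding pairs have a common length $n$ with
$$s\le n\le 2s+2+k=O(k^{1/\theta}).$$
Fixing $\varphi$ in a BDD for inputs of length $n$ gives a BDD equivalent to $T$. So the former has size greater than $k^\lambda=\Omega(n^{\theta\lambda})$. Any $\eta$ with $0<\eta<\theta\lambda-2$ therefore works. □

## 4 The exact question

In Theorem 4 the small BDD is known in advance, and the difficulty is to decide whether it is correct. We now show that the exact question contains an existential quantifier on top of this universal one.

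Let $w$ assign a positive integer *weight* to every attribute of a function $f$. The *cost* of a BDD is the sum, over its internal nodes, of the weights of their labels. Let $f^w$ be obtained from $f$ by replacing every attribute $q$ by a conjunction of $w(q)$ new attributes, called its copies. The following lemma adapts the weighting technique of [3] to BDDs.

**Lemma 6** *The minimal cost of a BDD for $f$ equals $\mathsf{bddsize}(f^w)$.*

**Proof:** In a BDD for $f$, replace every node labelled $q$ by a chain of $w(q)$ nodes evaluating the conjunction. This gives a BDD for $f^w$ whose size is the original cost.

Conversely, take a BDD for $f^w$. For every $q$, rename to $q$ a copy that labels the fewest nodes, and fix the other copies to 1. This gives a BDD for $f$ whose cost is at most the original size. □

Given a BDD, choose a total order $\prec$ on its nodes in which all edges go forward. Call an attribute *single* if it labels exactly one node, and identify it with that node. For a single attribute $q$ and a node $\nu$ we have three facts, valid for paths from any starting node.

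- (F1) If flipping $q$ changes the computed value, then the path visits $q$.
- (F2) If $\nu\prec q$, then whether the path visits $\nu$ does not depend on $q$.
- (F3) If $q\prec\nu$, then the value computed from $\nu$ does not depend on $q$.

**Lemma 7** *Let $q,r,r'$ be distinct single attributes.*

*(a) Fixing all attributes except $r,r'$ cannot give the function $r\oplus r'$.*

*(b) If fixing all attributes except $q,r,r'$ gives the function "if $q$ then $r$ else $r'$", then $q\prec r$ and $q\prec r'$.*

**Proof:** (a) Otherwise every path would visit the later of the two nodes, by (F1). By (F3) the value would then not depend on the earlier one.

(b) Suppose $r\prec q$. The assignments $(q,r,r')=(1,1,0)$ and $(1,0,1)$ have values 1 and 0, and both paths visit $q$ by (F1). If $r'\prec q$, this contradicts (F3). If $q\prec r'$, then by (F2) the path of $(1,0,0)$ also visits $q$. This assignment has value 0 and differs from $(1,1,0)$ only in $r$, again contradicting (F3). Hence $q\prec r$. The argument for $r'$ is symmetric, using $q=0$. □

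The next lemma says that different items of a list cannot share their tests of a common attribute $z$.

**Lemma 8** *Let $J\subseteq\{1,\ldots,L\}$. Consider the attributes $z$, $u_1,\ldots,u_{L+1}$, $v_{j,0},v_{j,1}$ for $1\le j\le L$, and $x_j$ for $j\in J$. For $j\notin J$, let $x_j$ denote the constant 0. Define*
$$F=\begin{cases}u_{L+1}&\text{if }u_1=\cdots=u_L=1,\\ v_{j,\,z\oplus x_j}&\text{if }j\le L\text{ is the least index with }u_j=0.\end{cases}$$
*If all attributes other than $z$ are single in a BDD for $F$, then at least $L+\#J$ nodes are labelled $z$.*

**Proof:** We first determine part of the order $\prec$. In each line below, the three attributes of the displayed function are left free. Unless stated otherwise, the remaining $u$-attributes are fixed to 1 and all other attributes to 0.

- For $\beta\in\{0,1\}$, taking $z=\beta$ gives "if $u_j$ then $u_{j+1}$ else $v_{j,\beta}$".
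- For $j\in J$, taking $v_{j,1}=1$ gives "if $u_j$ then $u_{j+1}$ else $x_j$".
- For $j\in J$, taking $u_j=0$ gives "if $x_j$ then $v_{j,1}$ else $v_{j,0}$".

By Lemma 7 we have $u_1\prec\cdots\prec u_{L+1}$ and $u_j\prec v_{j,\beta}$. For $j\in J$ we also have $u_j\prec x_j\prec v_{j,\beta}$.

Call a pair $(j,\xi)\in\{1,\ldots,L\}\times\{0,1\}$ *admissible* if $j\in J$ or $\xi=0$. There are $L+\#J$ admissible pairs, and we will find a different $z$-node for each. For such a pair, let $\mu$ be the $\xi$-successor of $x_j$ if $j\in J$, and the 0-successor of $u_j$ otherwise. We claim:

> (∗) On every instance in which all $u$- and $x$-attributes are 0, the value computed from $\mu$ is $v_{j,z\oplus\xi}$.

Change such an instance by setting $u_1=\cdots=u_{j-1}=1$ and, if $j\in J$, also $x_j=\xi$. By (F3) the value computed from $\mu$ stays the same. The value of $F$ is now $v_{j,z\oplus\xi}$, so it suffices to show that the path from the root visits $\mu$.

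- Suppose $j\in J$. By (F2), whether the path visits $x_j$ does not depend on $v_{j,0},v_{j,1}$. By (F1), it visits $x_j$ when these two differ.
- Suppose $j\notin J$. By (F2), whether the path visits $u_j$ does not depend on $v_{j,0},v_{j,1},u_{j+1},\ldots,u_{L+1}$. By (F1), it visits $u_j$ when the first two are 0 and the others are 1.

In both cases the next node on the path is $\mu$, which proves (∗).

From now on all $u$- and $x$-attributes are 0. For every $j$, choose $\beta_j$ such that $v_{j,1-\beta_j}\prec v_{j,\beta_j}$. Write $r_j=v_{j,\beta_j}$ for the later attribute and $r'_j$ for the earlier one. The *signature* of a node is the set of pairs $(i,\zeta)$ with the following property: on the instance with $z=\zeta$ and all other attributes 0, flipping $r_i$ changes the value computed from that node.

Take an admissible pair $(j,\xi)$ and its node $\mu$. For $\gamma\in\{0,1\}$, let $\pi_\gamma$ be the path from $\mu$ when $z=\xi\oplus\beta_j$, $r'_j=\gamma$, and all other attributes are 0. By (∗) and (F1), both paths visit $r_j$.

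At least one of them meets a $z$-node before $r_j$. Otherwise both would still reach $r_j$ after flipping $z$, and by (F3) they would yield the same value. But by (∗) the value after flipping $z$ is $r'_j$.

Take the least $\gamma$ for which $\pi_\gamma$ meets a $z$-node before $r_j$, and let $\nu$ be the first $z$-node on $\pi_\gamma$. Then $\nu\prec r_j$. If $\gamma=1$ then $r'_j\prec\nu$, since otherwise $\pi_0$ would visit $\nu$ too. So in either case we may set $r'_j=\gamma$ when determining the signature of $\nu$. Consider a pair $(i,\zeta)$.

- If $r_i\prec\nu$, then $i\ne j$, and the pair is not in the signature by (F3).
- If $\nu\prec r_i$, then $\pi_\gamma$ tests neither $z$ nor $r_i$ before reaching $\nu$. So for $z=\zeta$ and either value of $r_i$, the values computed from $\nu$ and from $\mu$ agree. By (∗) they equal $v_{j,\zeta\oplus\xi}$. This changes with $r_i$ exactly if $i=j$ and $\zeta=\xi\oplus\beta_j$.

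Hence the signature of $\nu$ is $\{(j,\xi\oplus\beta_j)\}$. Different admissible pairs give different signatures, and therefore different $z$-nodes. □

We reduce from the following problem, which is $\Sigma_2^p$-complete [12]. The input is a conjunction $\psi(a,b)$ of clauses $C_1,\ldots,C_m$, each having one to three literals, where $a=(a_1,\ldots,a_n)$ and $b$ are lists of variables and $m,n\ge1$. The question is whether there is an assignment $a^*$ such that $\psi(a^*,b)$ is false for all $b$. We call such an $a^*$ a *solution*.

Put $L=m+n$ and $K=m+5n-1$. We use three kinds of attributes:

- *heavy* attributes $u_1,\ldots,u_{L+1}$ and $v_{j,0},v_{j,1}$ for $1\le j\le L$;
- *medium* attributes $z$ and $x_{i,0},x_{i,1}$ for $1\le i\le n$;
- *light* attributes $e_1,\ldots,e_n$ and the variables in $a$ and $b$.

Define $g_j=z\wedge C_j(a,b)$ for $1\le j\le m$, and $g_{m+i}=z\oplus x_{i,a_i}$ for $1\le i\le n$. Let
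$$f_\psi=\begin{cases}
x_{i,0}\oplus x_{i,1}&\text{if } i\text{ is the least index with }e_i=1,\\
u_{L+1}&\text{if all }e_i=0\text{ and }u_1=\cdots=u_L=1,\\
v_{j,g_j}&\text{if all }e_i=0\text{ and }j\le L\text{ is the least index with }u_j=0.
\end{cases}$$
This function depends on every heavy and every medium attribute.

**Lemma 9** *If $f_\psi$ has a BDD in which all heavy attributes are single and at most $K$ nodes have medium labels, then $\psi$ has a solution.*

**Proof:** For every $i$, choose $a_i^*$ such that $x_{i,a_i^*}$ labels no more nodes than $x_{i,1-a_i^*}$. Let $I$ be the set of those $i$ for which $x_{i,a_i^*}$ is single. By Lemma 7(a), the attributes $x_{i,0}$ and $x_{i,1}$ are not both single. So together they label at least three nodes if $i\in I$, and at least four otherwise. In total at least $4n-\#I$ nodes are labelled by $x$-attributes.

Suppose that $\psi(a^*,b^*)$ is true for some $b^*$. Fix $a=a^*$, $b=b^*$ and all $e_i=0$. Fix all $x$-attributes to 0, except $x_{i,a_i^*}$ for $i\in I$. Up to renaming, this gives the function of Lemma 8 with $J=\{m+i\mid i\in I\}$. Hence at least $m+n+\#I$ nodes are labelled $z$. This makes at least $m+5n>K$ nodes with medium labels, a contradiction. So $a^*$ is a solution. □

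**Lemma 10** *If $\psi$ has a solution, then $f_\psi$ has a BDD in which all heavy attributes are single, $K$ nodes have medium labels, and at most $119L^3$ nodes have light labels.*

**Proof:** Let $a^*$ be a solution. We take the following *main nodes*, in this order:

1. one node for each of $u_1,\ldots,u_{L+1}$;
2. for every $i$, one *early* node labelled $x_{i,a_i^*}$;
3. a *pool* of $m+2n-1$ nodes labelled $z$;
4. for every $i$, two *late* nodes labelled $x_{i,1-a_i^*}$;
5. one node for every $v_{j,\beta}$.

Exactly $K$ of them have medium labels. For each fixed assignment to the light attributes we describe a wiring of the main nodes that computes $f_\psi$. Every edge will go forward in the above order or to a leaf. Unused edges go to the leaf 0.

If $i$ is the least index with $e_i=1$, the root is the early node for $i$. Together with the two late nodes for $i$ it computes $x_{i,0}\oplus x_{i,1}$.

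If all $e_i=0$, the root is $u_1$, and the 1-edge of $u_j$ goes to $u_{j+1}$ for $j\le L$. The node $u_{L+1}$ and the $v$-nodes return their own values. The 0-edge of $u_j$ must lead to $v_{j,g_j}$. For $j=1,\ldots,L$ in turn, we arrange this using the next $k_j$ unused pool nodes.

- If $j\le m$ and $C_j$ is false, go directly to $v_{j,0}$. Here $k_j=0$.
- If $j\le m$ and $C_j$ is true, test $z$ and go to $v_{j,z}$. Here $k_j=1$.
- If $j=m+i$ and $a_i=a_i^*$, compute $g_j$ by the early node for $i$, followed by one pool node on each branch. Here $k_j=2$.
- If $j=m+i$ and $a_i\ne a_i^*$, compute $g_j$ by one pool node, followed by one late node for $i$ on each branch. Here $k_j=1$.

We have $\sum_j k_j\le m+2n$. Equality would mean that $a=a^*$ and all clauses are true, which is impossible. So the pool is always large enough.

It remains to combine these wirings into one BDD. For the root, and for each edge leaving a main node, we insert a separate *router*. This is a diagram that tests only light attributes and exits to the required target.

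A router first tests $e_1,\ldots,e_n$ and exits at the first 1. If there is none, and the target still depends on $a$ and $b$, it runs through rounds $j=1,\ldots,L$. Round $j$ has separate nodes for each of the at most $2L$ values of $\sigma=k_1+\cdots+k_{j-1}$, and finds $k_j$ by at most three tests.

- For an edge leaving $u_j$, the router exits in round $j$.
- For an edge leaving an early or late node for $i$, it exits in round $m+i$.
- For an edge leaving the $r$-th pool node, it exits in the round in which $\sigma<r\le\sigma+k_j$.

In each case the triple $(j,\sigma,k_j)$ determines the target. If there is no such round, or if the target would be a nonexistent pool node, the router exits to the leaf 0. The latter happens on no instance.

Every router exits only to leaves and to main nodes later than its source, so the whole graph is acyclic. It represents $f_\psi$. A router has at most $n+6L^2\le7L^2$ nodes. There are $3L+1+K\le 8L$ main nodes, and hence at most $17L$ routers. □

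**Theorem 11** *Deciding whether a given decision tree has an equivalent BDD of size at most a given number $k$ is $\Sigma_2^p$-complete under polynomial time many-one reductions, even for ordered trees.*

**Proof:** If $k$ is at least the size of the tree, the answer is yes. Otherwise we ask whether there exists a BDD of size at most $k$ that agrees with the tree on all instances. So the problem belongs to $\Sigma_2^p$.

For hardness, take $\psi$ as above. Let the weight $w$ be 1 on light attributes, $W_1=119L^3+1$ on medium attributes, and $W_2=(K+1)W_1$ on heavy attributes. Put
$$k=(3L+1)W_2+KW_1+119L^3=(3L+2)W_2-1 .$$

If $\psi$ has a solution, Lemma 10 gives a BDD for $f_\psi$ of cost at most $k$. Conversely, take a BDD for $f_\psi$ of cost at most $k$. It has at most $3L+1$ nodes with heavy labels. Each of the $3L+1$ heavy attributes must occur, so all of them are single. The remaining cost is less than $W_2$, so at most $K$ nodes have medium labels. By Lemma 9, $\psi$ has a solution. Using Lemma 6 we obtain
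$$\psi\text{ has a solution}\iff\mathsf{bddsize}(f_\psi^w)\le k .$$

It remains to construct an ordered tree for $f_\psi^w$ in polynomial time. The function $f_\psi$ is represented by
$$e_1(X_1,e_2(X_2,\ldots,e_n(X_n,U_1)\ldots)),$$
where $U_j=u_j(U_{j+1},Y_j)$ for $j\le L$ and $U_{L+1}=u_{L+1}(1,0)$. Here $X_i$ is a tree of depth 2 for $x_{i,0}\oplus x_{i,1}$, and $Y_j$ is a tree of depth at most 5 for $v_{j,g_j}$. These trees can be chosen to test the attribute groups in the order $e,u,a,b,x,z,v$, with each group ordered by index.

Now recursively replace every subtree $q(T,U)$ by
$$q_1(q_2(\ldots q_{w(q)}(T,U)\ldots,U),U),$$
where $q_1,\ldots,q_{w(q)}$ are the copies of $q$. The result is an ordered tree for $f_\psi^w$.

This replacement makes one copy of the 1-branch and $w(q)$ copies of the 0-branch. The attributes $e_i$ have weight 1, and the chain of the $u_j$ continues along 1-branches, so neither chain is duplicated. Each $X_i$ occurs once, and each $Y_j$ occurs $W_2$ times. Each such occurrence expands to a tree with at most $(W_2+1)^5$ leaves. Since $W_2=O(L^4)$, the whole tree has polynomial size and can be written down in polynomial time. □

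## 5 Concluding remarks

We have shown that the gain from sharing in a decision tree is NP-hard to estimate within a factor $N^{1/2-\varepsilon}$, and that the exact question is $\Sigma_2^p$-complete. An ordered tree is also an ordered BDD and a read-once BDD, so both results hold for inputs in those forms.

They do not extend to truth tables in this form unless $\mathrm{NP}=\mathrm{coNP}$. For truth tables the existence of a small BDD is a problem in NP, whereas both of our reductions establish coNP-hardness.

Two questions are left open. The first is whether approximation within a polynomial factor is $\Sigma_2^p$-hard for tree inputs; the instances of Theorem 4 are easy with an oracle for satisfiability. The second is whether the exponent $1/2$ can be raised when the output is a formula. Theorem 5 concerns BDDs only, and for formulas stronger explicit lower bounds are known.
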